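# A short proof of the complexity bound for random-subspace adaptive cubic regularisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the high-probability $\mathcal{O}(\epsilon^{-3/2})$ complexity bound of Shao and Cartis for the Random Subspace Adaptive Cubic Regularisation (R-ARC) method. The objective is bounded below and has a Lipschitz continuous Hessian. The sketching matrices are drawn independently and, with sufficiently high probability, are bounded in norm and embed the span of the gradient and the Hessian's columns. The proof rests on one observation: the regularisation weight stays bounded on every run, however poor the sketches are. The general theory of probabilistic models is therefore not needed. We obtain the same probability estimate under a weaker requirement on the sketches, with an explicit iteration bound. A separate example shows that the constant hidden in the original bound cannot be independent of both the Lipschitz constant and the sketch norm.

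## 1. Introduction

For smooth nonconvex objectives, cubic regularisation [8] and its adaptive form ARC [3] reach a gradient of norm at most $\epsilon$ within $\mathcal{O}(\epsilon^{-3/2})$ iterations. Each iteration uses the full gradient and Hessian, which is expensive when there are many variables. The R-ARC method of Shao and Cartis [10] uses only their projections onto a random subspace. The main theorem of that paper, [10, Theorem 3], says that the $\mathcal{O}(\epsilon^{-3/2})$ bound survives, up to an exponentially small failure probability, if the projection is sufficiently likely to be a bounded subspace embedding.

The only proof we know of appears in Shao's thesis [9] and in Cartis, Shao and Tansley [5]. It verifies the four assumptions of a general theorem on methods with random models [2, Theorem 2.1]. That theorem allows an inaccurate model to cause a rejection however small the step parameter is. Its proof must therefore control the time that this parameter spends at arbitrarily small values.

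This note shows that the difficulty does not arise for R-ARC. A poor sketch may select a useless subspace, but the model on that subspace is still built from the exact Taylor polynomial. A strongly regularised step is thus always accepted, and rejections can be counted as in deterministic ARC. What remains is two short deterministic lemmas and one application of Markov's inequality, all given in full in Section 3. Section 4, which the proof does not use, examines the constants and compares the argument with earlier work.

## 2. R-ARC: the method and the setting

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The function $f:\mathbb{R}^d\to\mathbb{R}$ is twice continuously differentiable, has an $L_H$-Lipschitz continuous Hessian with $L_H>0$, and is bounded below by $f^*$. The lower bound is implicit in [10] and explicit in [5]; linear functions show that it is needed.

We write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2 f(x_k)$. Taylor's theorem gives, for all $s\in\mathbb{R}^d$ (see [8, Lemma 1]),

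$$
f(x_k+s)\le f(x_k)+g_k^Ts+\tfrac12 s^TH_ks+\tfrac{L_H}{6}\|s\|^3,
\qquad
\|\nabla f(x_k+s)-g_k-H_ks\|\le \tfrac{L_H}{2}\|s\|^2. \tag{1}
$$

**Algorithm 1 (R-ARC [10])**

**Initialisation.** Fix a distribution $\mathcal S$ on $\mathbb{R}^{l\times d}$, a point $x_0$, and constants $\gamma_1,\theta\in(0,1)$, $\kappa_T\ge0$, $\alpha_{\max}>0$ and $c,p\in\mathbb{N}^+$. Put $\gamma_2=\gamma_1^{-c}$ and $\alpha_0=\alpha_{\max}\gamma_1^p$. For $k=0,1,\dots$, perform the following steps.

**1. Trial step.** Draw $S_k$ from $\mathcal S$, independently of the past, and form

$$
\hat m_k(\hat s)=f(x_k)+\langle S_kg_k,\hat s\rangle+\tfrac12\langle \hat s,S_kH_kS_k^T\hat s\rangle+\frac{1}{3\alpha_k}\|S_k^T\hat s\|^3 .
$$

Find $\hat s_k\in\mathbb{R}^l$ such that, with $s_k=S_k^T\hat s_k$,

$$
\hat m_k(\hat s_k)\le \hat m_k(0),\qquad \|\nabla\hat m_k(\hat s_k)\|\le\kappa_T\|s_k\|^2. \tag{2}
$$

**2. Acceptance test.** Let $\Delta_k=-g_k^Ts_k-\frac12s_k^TH_ks_k$ be the decrease in the quadratic part of $\hat m_k$. The iteration is *successful* if

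$$
f(x_k)-f(x_k+s_k)\ge\theta\Delta_k. \tag{3}
$$

**3. Update.** After a successful iteration, set $x_{k+1}=x_k+s_k$ and $\alpha_{k+1}=\min\{\alpha_{\max},\gamma_2\alpha_k\}$. After an unsuccessful one, set $x_{k+1}=x_k$ and $\alpha_{k+1}=\gamma_1\alpha_k$.

The first condition in (2) says exactly that

$$
\|s_k\|^3\le3\alpha_k\Delta_k. \tag{4}
$$

In particular, $\Delta_k\ge0$, so $f(x_k)$ never increases. Also, $\alpha_k\le\alpha_{\max}$ for all $k$.

## 3. Worst-case complexity of R-ARC

**Definition 1 ([10])** *Let $\epsilon_S\in(0,1)$ and $S_{\max}>0$. Iteration $k$ is true if*

$$
\|S_k\|\le S_{\max}\quad\text{and}\quad\|S_ky\|^2\ge(1-\epsilon_S)\|y\|^2\ \text{ for all } y\in\operatorname{range}\,[\,g_k\ \ H_k\,]. \tag{5}
$$

*We set $T_k=1$ if iteration $k$ is true, and $T_k=0$ otherwise.*

The iteration bound involves three constants:

$$
\alpha_{\min}=\min\Big\{\alpha_0,\frac{2\gamma_1(1-\theta)}{L_H}\Big\},\qquad
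\tau=\log_{1/\gamma_1}\frac{\alpha_0}{\alpha_{\min}},\qquad
K=\frac{L_H}{2}\alpha_{\max}^{2/3}+\frac{\kappa_T\alpha_{\max}^{2/3}+S_{\max}\alpha_{\min}^{-1/3}}{\sqrt{1-\epsilon_S}}.
$$

**Theorem 2** *Apply Algorithm 1 to a function $f\ge f^*$ with an $L_H$-Lipschitz continuous Hessian. Let $\delta_S,\delta_1\in(0,1)$. Assume that $\mathbb{P}(T_k=1\mid x_k)\ge1-\delta_S$ for all $k\ge0$, and that*

$$
\mu:=(1-\delta_S)(1-\delta_1)-\frac{c}{c+1}>0 .
$$

*Then, for every $\epsilon>0$ and every integer*

$$
N\ge\frac1\mu\left[\frac{3(f(x_0)-f^*)}{\theta}\Big(\frac K\epsilon\Big)^{3/2}+\frac{\tau}{c+1}\right], \tag{6}
$$

*we have*

$$
\mathbb{P}\Big(\min_{k\le N}\|\nabla f(x_k)\|\le\epsilon\Big)\ge1-e^{-\delta_1^2(1-\delta_S)N/2}. \tag{7}
$$

Both lemmas below hold for every realisation of the algorithm. The first assumes nothing about the sketches.

**Lemma 3** *We have $\alpha_k\ge\alpha_{\min}$ for all $k$. At most $(cN+\tau)/(c+1)$ of the first $N$ iterations are unsuccessful.*

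**Proof** By (1) and (4),

$$
f(x_k)-f(x_k+s_k)\ge\Delta_k-\tfrac{L_H}{6}\|s_k\|^3\ge\big(1-\tfrac12L_H\alpha_k\big)\Delta_k .
$$

So iteration $k$ is successful whenever $\alpha_k\le2(1-\theta)/L_H$. The parameter can therefore decrease only from above this value, and then only by the factor $\gamma_1$. This proves the first claim.

If $U$ of the first $N$ iterations are unsuccessful, the update rule gives

$$
\alpha_0\gamma_1^{\tau}=\alpha_{\min}\le\alpha_N\le\alpha_0\gamma_1^{\,U-c(N-U)}.
$$

Hence $(c+1)U\le cN+\tau$. ∎

**Lemma 4** *If iteration $k$ is true and successful, then*

$$
f(x_k)-f(x_{k+1})\ge\frac\theta3\Big(\frac{\|g_{k+1}\|}{K}\Big)^{3/2}.
$$

**Proof** The vector $y=g_k+H_ks_k$ lies in the range of $[\,g_k\ \ H_k\,]$, and $\nabla\hat m_k(\hat s_k)=S_ky+\alpha_k^{-1}\|s_k\|S_ks_k$. Thus (5) and (2) give

$$
\sqrt{1-\epsilon_S}\,\|y\|\le\|S_ky\|\le(\kappa_T+S_{\max}/\alpha_k)\|s_k\|^2 .
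$$

Using (1), and then (4) together with $\alpha_{\min}\le\alpha_k\le\alpha_{\max}$, we obtain

$$
\|g_{k+1}\|\le\Big(\frac{L_H}{2}+\frac{\kappa_T+S_{\max}/\alpha_k}{\sqrt{1-\epsilon_S}}\Big)\|s_k\|^2\le K(3\Delta_k)^{2/3}.
$$

The claim now follows from (3). ∎

**Proof of Theorem 2** Put $\rho=1-\delta_S$ and $T=T_0+\dots+T_{N-1}$. Suppose that $\|g_k\|>\epsilon$ for all $k\le N$. By Lemma 4, each true iteration $k<N$ either is unsuccessful or lowers $f$ by at least $\frac\theta3(\epsilon/K)^{3/2}$. Since $f(x_k)$ never increases, Lemma 3 and (6) give

$$
T\le\frac{cN+\tau}{c+1}+\frac{3(f(x_0)-f^*)}{\theta}\Big(\frac K\epsilon\Big)^{3/2}\le\Big(\frac{c}{c+1}+\mu\Big)N=(1-\delta_1)\rho N .
$$

It remains to bound the probability that $T$ is this small. Let $\mathcal F_k$ be the history before $S_k$ is drawn. The indicator $T_k$ is a function of $(x_k,S_k)$, and $S_k$ is independent of $\mathcal F_k$. Hence $\mathbb{P}(T_k=1\mid\mathcal F_k)=\mathbb{P}(T_k=1\mid x_k)\ge\rho$. As $1-t\le e^{-t}\le1-t+t^2/2$ for $t\ge0$,

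$$
\mathbb{E}\big[e^{-\delta_1T_k}\mid\mathcal F_k\big]\le1-\rho(1-e^{-\delta_1})\le e^{-\rho(\delta_1-\delta_1^2/2)} .
$$

Successive conditioning gives $\mathbb{E}[e^{-\delta_1T}]\le e^{-\rho N(\delta_1-\delta_1^2/2)}$. By Markov's inequality,

$$
\mathbb{P}\big(T\le(1-\delta_1)\rho N\big)\le e^{\delta_1(1-\delta_1)\rho N}\,\mathbb{E}\big[e^{-\delta_1T}\big]\le e^{-\delta_1^2\rho N/2}.
$$

This proves (7). ∎

The next two remarks match Theorem 2 with [10, Theorem 3], whose probability estimate is exactly (7).

**Remark 5 (The hypotheses)** Shao and Cartis require $\delta_S<c/(c+1)^2$ and

$$
g(\delta_S,\delta_1)=\Big[(1-\delta_S)(1-\delta_1)-1+\frac{c}{(c+1)^2}\Big]^{-1}>0 .
$$

Since $\mu=g(\delta_S,\delta_1)^{-1}+(c+1)^{-2}$, their hypotheses imply ours, and they give $1/\mu<\min\{g(\delta_S,\delta_1),(c+1)^2\}$. Theorem 2 also covers every $\delta_S<1/(c+1)$, provided $\delta_1$ is small enough. For $c=1$, this relaxes $\delta_S<1/4$ to $\delta_S<1/2$.

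**Remark 6 (The order of the bound)** Assume the hypotheses of [10] and let $\epsilon\in(0,1)$. Treat the algorithm's parameters, $\epsilon_S$ and an upper bound on $f(x_0)-f^*$ as constants.

If $g_0=0$ there is nothing to prove. Otherwise (5) forces $S_{\max}\ge\sqrt{1-\epsilon_S}$, so the $S_{\max}$ term in $K$ absorbs the $\kappa_T$ term. Moreover, $\tau=\mathcal O(L_H^{3/2})$, because $\log t\le t^{3/2}$. The right-hand side of (6) is therefore

$$
\mathcal O\Big(\epsilon^{-3/2}\max\big(L_H^{3/2},\ \alpha_{\min}^{-1/2}S_{\max}^{3/2}\big)\Big). \tag{8}
$$

This is the bound $\mathcal O\big(\epsilon^{-3/2}\max(L_H^{3/2},S_{\max}^{3/2})\big)$ of [10], with the factor $\alpha_{\min}^{-1/2}$ displayed instead of being left in the constant. That factor is of order $\max(1,L_H^{1/2})$, so the two expressions have the same order whenever either $L_H$ or $S_{\max}$ stays bounded. We do not claim the expression in [10] with a constant that is uniform in both quantities at once. Proposition 7 shows that this reading is false.

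## 4. R-ARC with a fixed sketching matrix

The following example shows that the factor $\alpha_{\min}^{-1/2}$ in (8) reflects the behaviour of the method, so that no proof can remove it.

**Proposition 7** *Let $\lambda=2+\sqrt3$. In Algorithm 1, take $\gamma_1=\lambda^{-2}$, $\theta=\frac12$, $\kappa_T=0$, $\alpha_{\max}=c=p=1$ and $x_0=0$. Let $\epsilon\in(0,1)$, $S_{\max}\ge1$ and $L_H=4\sqrt2\,\pi^2\gamma_1^{-n}$, where $n\in\mathbb{N}^+$. Then there exist a function $f:\mathbb{R}^3\to\mathbb{R}$, with an $L_H$-Lipschitz continuous Hessian and $f(x_0)-\inf f\le3$, and a fixed sketch $S_k=S$, such that every iteration is true and*

$$
\|\nabla f(x_k)\|>\epsilon\qquad\text{for all }k\le\frac1{2\pi}L_H^{1/2}S_{\max}^{3/2}\epsilon^{-3/2}.
$$

**Proof** Write $\sigma=S_{\max}$, $\omega=(\sigma L_H/\epsilon)^{1/2}$ and $\eta=2\pi\epsilon/(\sigma\omega)$. The stated range of $k$ is then $k\le1/\eta$.

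Let $\chi(t)=t$ for $t\le1$ and $\chi(t)=1+\sin(t-1)$ for $t\ge1$. Then $\chi''$ is $1$-Lipschitz and $\chi(t)\le\min\{t,2\}$. Define

$$
f(u,v,w)=-\chi(\epsilon u)-\frac{\epsilon}{\sigma\omega}\sin(\omega v),\qquad
S=\begin{pmatrix}1&0&\sqrt{\sigma^2-1}\\0&1&0\end{pmatrix}.
$$

We have $f(0)=0$ and $f\ge-3$. The Hessian is diagonal, with Lipschitz constant $\max\{\epsilon^3,\epsilon\omega^2/\sigma\}=L_H$. Also, $\|S\|=\sigma$, and $S$ preserves the norm of any vector whose third entry is zero. So (5) holds at every point of $\mathbb{R}^3$.

Write $x_k=(u_k,v_k,w_k)$. We prove by induction that, for $k\le1/\eta$,

$$
\epsilon u_k\le k\eta,\qquad\omega v_k\in2\pi\mathbb{Z},\qquad\alpha_k=\gamma_1^{\,n-j}\ \text{ for some integer }j\ge0 . \tag{9}
$$

This suffices, because at such a point $H_k=0$ and $g_k=-(\epsilon,\epsilon/\sigma,0)^T$, whose norm exceeds $\epsilon$.

Clearly (9) holds for $k=0$. Assume that it holds for $k$, and that $k+1\le1/\eta$. In the coordinates $\hat s=(a/\sigma,b)^T$, the model is

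$$
f(x_k)-\frac\epsilon\sigma(a+b)+\frac{(a^2+b^2)^{3/2}}{3\alpha_k}.
$$

Its only stationary point is $a=b=t$, where $t=\big(\alpha_k\epsilon/(\sqrt2\sigma)\big)^{1/2}$. Equivalently, $\omega t=2\pi\lambda^j$. Since $\kappa_T=0$, this point determines the step. Hence $\theta\Delta_k=\epsilon t/\sigma$ and

$$
f(x_k)-f(x_k+s_k)\le\theta\Delta_k+\frac{\epsilon}{\sigma\omega}\sin(2\pi\lambda^j),
$$

with equality if $\epsilon u_k+\epsilon t/\sigma\le1$.

If $j\ge1$, then $\lambda^j+\lambda^{-j}=(2+\sqrt3)^j+(2-\sqrt3)^j$ is an integer and $0<\lambda^{-j}<\frac12$. Thus $\sin(2\pi\lambda^j)=-\sin(2\pi\lambda^{-j})<0$. The step is rejected and $j$ decreases by one.

If $j=0$, then $\epsilon t/\sigma=\eta$, so equality holds and the step is accepted. It adds $\eta$ to $\epsilon u_k$ and $2\pi$ to $\omega v_k$, and $j$ becomes $1$.

In both cases (9) holds for $k+1$. ∎

With $S_{\max}=L_H$ and $n\to\infty$, the method needs more than $L_H^2\epsilon^{-3/2}/(2\pi)$ iterations, whereas $\max(L_H^{3/2},S_{\max}^{3/2})=L_H^{3/2}$.

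**Comparison with related work** The closest work is the proof in [5, 9]. It relies on the framework of Cartis, Fowkes and Shao [2], which extends that of Cartis and Scheinberg [4]. There, a small $\alpha_k$ is assumed to guarantee success only on *true* iterations [2, Assumption 2]. Iterations are accordingly classified as true or false, as successful or unsuccessful, and by the size of $\alpha_k$, and the resulting counts are bounded against one another. This leads to the constant $c/(c+1)^2$.

Lemma 3 removes the classification by the size of $\alpha_k$. The counting then reduces to the first display in the proof of Theorem 2. The framework of [2] remains more general, since it also covers models that are inaccurate within their own subspace.

The individual ingredients of our proof are known:

- The acceptance estimate and the count of unsuccessful iterations in Lemma 3 are those of deterministic ARC, due to Cartis, Gould and Toint [3]. Kohler and Lucchi [7] use the same count for subsampled derivatives that meet accuracy conditions at every iteration.
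- The idea in Lemma 4 of applying the subspace embedding to $g_k+H_ks_k$ is due to Shao and Cartis [9, 10]. The acceptance estimate was carried over to R-ARC in [5, 9].
- The last step is the conditional Chernoff argument, used for this purpose by Gratton, Royer, Vicente and Zhang [6], and also in [2].

Our contribution to the proof is to use the acceptance estimate on false iterations too, which allows these ingredients to be combined directly.

Bellavia, Gratton, Morini and Toint [1] also reduce the number of iteration types in a random-subspace analysis. They do so for a different method, which never evaluates $f$ and accepts every step. Their result does not cover Algorithm 1.

## 5. Conclusion

When the Hessian is Lipschitz continuous, the step parameter of R-ARC is bounded below regardless of the sketches. For objectives that are bounded below, the high-probability $\mathcal O(\epsilon^{-3/2})$ bound then follows from the deterministic ARC argument and a tail bound on the number of true iterations. It suffices that the independent sketches give a true iteration with probability at least $1-\delta_S>c/(c+1)$. As this is weaker than the original hypothesis, the application to scaled Gaussian matrices in [10] carries over.
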